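# Offline KL-Regularized Markov Games Cost η², Not η: Tight Bounds under Nash Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many offline trajectories are needed to learn an equilibrium of a two-player zero-sum Markov game with KL penalty $1/\eta$. Chen et al. (2026) assume unilateral concentrability $C$ and a class of $N$ functions closed under the Nash Bellman operator. Under a restrictive condition on $\eta$, they state a duality gap of order $(\eta H^5+\eta^3H^9)C\log N/n$. We first prove that, for $\eta\gtrsim(\log H)/H$, every algorithm has worst-case gap $\widetilde\Omega(\min\{1,\eta^2\lambda H^6C\log N/n\})$. Here $\lambda=1+\min\{H,\eta^{-1}\log(1/\alpha)\}$, and $\alpha\le 1/H$ is a lower bound on the positive reference probabilities. We then give an algorithm with gap $\widetilde O((\eta H^5+\eta^2\lambda H^6)C\log N/n)$ for every $\eta>0$. The bounds match in all parameters up to a squared logarithm. Thus the optimal rate is quadratic in $\eta$, whereas it is linear for bandits and tabular MDPs.

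## 1 Introduction

**Table 1.** Coefficient of $C\log N/n$ in the error, up to logarithms. Chen et al. also suppress powers of $1+\eta^{-1}\log(1/\alpha)$.

| Result | Setting | Range of $\eta$ | Coefficient |
|---|---|---|---|
| Zhao et al. (2025) | contextual bandit | all | $\eta$ |
| Zhang et al. (2026) | one-step game | all | $\eta+\eta^3$ |
| Chen et al. (2026) | Markov game | condition (1) | $\eta H^5+\eta^3H^9$ |
| **Our upper bound** | Markov game | all | $\eta H^5+\eta^2\lambda H^6$ |
| **Our lower bound** | Markov game | $\eta\gtrsim(\log H)/H$ | $\eta^2\lambda H^6$ |

In an offline zero-sum Markov game, a learner must turn logged trajectories into a policy that no opponent can exploit. The usual data requirement is *unilateral concentrability*: the data cover play in which one player follows the equilibrium and the other deviates (Cui & Du, 2022). Penalizing the KL divergence to a reference policy adds curvature, which can improve the rate from $1/\sqrt n$ to $1/n$.

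Chen et al. (2026) analyze fitted equilibrium iteration, called ROSE, in this setting. Their function class need only contain the backups of its own equilibrium values. We call this property *Nash completeness*. Their theorem carries a side condition equivalent to
$$4H^2\big(\eta+\log(1/\alpha)\big)\le 1, \tag{1}$$
under which their bound reduces to its linear term $\eta H^5$. Read literally, (1) forces $\alpha>1/2$, so both references are deterministic and there is nothing to learn. Even if it is read as $\eta\le 1/(4H^2)$, it covers only equilibria that are very close to the references.

We ask what these assumptions permit once (1) is removed. The sharp rates known for regularized offline learning are linear in $\eta$, so one might expect the higher-order term to be an artifact of the analysis. We show that it can be reduced but cannot be removed. Our contributions are:

1. **A Quadratic Lower Bound.** We construct nine-state games on which every learner has gap $\widetilde\Omega(\min\{1,\eta^2\lambda H^6C\log N/n\})$. In particular, the dependence on the smallest reference probability is unavoidable.

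2. **A Matching Algorithm.** Equilibria of the pointwise envelopes of a version space attain this rate. They require no side condition and no completeness for bonus functions.

3. **Robustness to the Coverage Notion.** The quadratic dependence already occurs with four steps, two actions and uniform references, even when all unilateral density ratios are also bounded.

## 2 Related Work

**Offline Reinforcement Learning.** The closest lower bound is due to Liu, Snyder & Wei (2026), who build on Foster et al. (2022). For unregularized MDPs with Bellman completeness, single-policy coverage and action gap $\Delta$, they show that $\Omega(1/(\varepsilon\Delta^2))$ samples are needed. Their idea is to hide a transition between states of equal value, at one of which the right action is unknown. We borrow that idea. Their instances do not satisfy our assumption, because in an MDP unilateral coverage means coverage of all policies. For regularized MDPs with density-ratio coverage they obtain $\varepsilon^{-2}$ sample complexity.

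**Markov Games.** Cui & Du (2022) and Zhong et al. (2022) obtain $1/\sqrt n$ rates in tabular and linear games by giving each player its own pessimistic estimate, as we do. Zhang et al. (2023) treat general classes that are complete for policy evaluation operators. These settings let the learner evaluate non-equilibrium policies, which Nash completeness does not.

**KL-regularized Objectives.** Optimal fast rates linear in $\eta$ are known for bandits (Zhao et al., 2025; Ji et al., 2026). For tabular MDPs, Hao et al. (2026) and A. Liu (2026) give linear upper bounds, and the latter also proves a linear lower bound. These upper bounds exploit the sign of a pessimistic error, and our Lemma 5.6 is a two-player version of that argument. For one-step games, Ye et al. (2024) give a $1/\sqrt n$ rate, and Zhang et al. (2026) give a $1/n$ rate through equilibrium stability.

## 3 Preliminaries

### 3.1 Regularized Markov Games

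A game has horizon $H$, countably many states, finite action sets, initial law $\rho$, kernels $P_h$ and rewards $r_h\in[0,1]$. Write $z=(s,a,b)$ for a state and an action pair, and $\mathcal T_hv=r_h+P_hv$. Every positive probability of the reference policies is at least $\alpha$.

At a given step and state, a payoff matrix $G$ defines
$$J_G(u,w)=u^\top Gw-\eta^{-1}\mathrm{KL}(u\|\pi_1^{\rm ref})+\eta^{-1}\mathrm{KL}(w\|\pi_2^{\rm ref}).$$
Player 1 maximizes and Player 2 minimizes. The unique saddle point $(p,q)$ has the Gibbs form $p\propto\pi_1^{\rm ref}e^{\eta Gq}$, $q\propto\pi_2^{\rm ref}e^{-\eta G^\top p}$. Its value $\operatorname{val}G$ is monotone in $G$, lies between the smallest and largest entries of $G$, and satisfies
$$J_G(u,q)=\operatorname{val}G-\eta^{-1}\mathrm{KL}(u\|p),\qquad J_G(p,w)=\operatorname{val}G+\eta^{-1}\mathrm{KL}(w\|q). \tag{2}$$

### 3.2 Regularized Nash Equilibrium

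For a Markov policy pair $\pi$, the value $V_h^\pi$ is the expected sum of the rewards and both KL terms from step $h$ on. The equilibrium $\pi^*$ consists of the saddle points in the recursion $Q_h^*=\mathcal T_hV_{h+1}^*$, $V_h^*=\operatorname{val}Q_h^*$, $V_{H+1}^*=0$. With $\dagger$ denoting a best response,
$$\mathrm{Gap}(\pi)=\mathbb E_\rho\big[V_1^{\dagger,\pi_2}-V_1^*\big]+\mathbb E_\rho\big[V_1^*-V_1^{\pi_1,\dagger}\big].$$
Both integrands are nonnegative. Learned policies and best responses are supported on the references, so that their KL terms are finite.

### 3.3 Offline Learning with Function Approximation

The learner sees $n$ i.i.d. trajectories, with independent, centered, 1-sub-Gaussian reward noise. Let $\mu_h$ be the law of $z_h$ in the data. The learner is given classes $\mathcal Q_h$ of at most $N$ functions with values in $[0,H]$, and we set $\mathcal Q_{H+1}=\{0\}$.

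**Assumption 3.1 (Nash Completeness).** $\mathcal T_h\operatorname{val}g\in\mathcal Q_h$ for all $h$ and all $g\in\mathcal Q_{h+1}$.

**Assumption 3.2 (Unilateral Concentrability).** Let
$$D_h^2(z)=\max_{f,f'\in\mathcal Q_h}\frac{(f(z)-f'(z))^2}{\mathbb E_{\mu_h}(f-f')^2},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. Then $\mathbb E_\pi D_h^2(z_h)\le C$ for all $h$ and all *unilateral* pairs $\pi=(\pi_1,\pi_2^*)$ or $(\pi_1^*,\pi_2)$. The deviating player may use any Markov policy.

These are the assumptions of Chen et al., with two differences of convention. They use one class for all steps, which changes $N$ by at most a factor $H$. They also omit pairs with zero denominator from $D_h^2$. That only weakens the assumption, so our lower bounds hold under their convention too.

The *minimax gap* $\mathfrak R_n$ is the infimum of those $\varepsilon$ for which some learner returns a Markov pair with $\mathrm{Gap}\le\varepsilon$, with probability at least $0.9$, on every instance with parameters $(\eta,H,\alpha,C,N)$. Throughout,
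$$\lambda=1+\min\{H,\eta^{-1}\log(1/\alpha)\},\qquad L=\log(\eta^2H^5).$$
We write $c_0$ for a sufficiently large absolute constant, and $c$ for positive absolute constants that may change between occurrences.

## 4 Method: Equilibria of Version-Space Envelopes

### 4.1 Algorithm Description

Define the regression loss
$$\mathcal L_h(f,g)=\sum_{i=1}^n\big(f(z_{i,h})-r_{i,h}-(\operatorname{val}g)(s_{i,h+1})\big)^2 .$$

> **Algorithm 1 (Envelope Equilibrium).** Set $\iota=\log(HN^2/\delta)$, $\beta=8H^2\iota$ and $\mathcal C_{H+1}=\{0\}$. For $h=H,\dots,1$:
>
> 1. **Version space.** Let $\mathcal C_h$ contain each $f\in\mathcal Q_h$ for which some $g\in\mathcal C_{h+1}$ satisfies $\mathcal L_h(f,g)\le\min_{f'\in\mathcal Q_h}\mathcal L_h(f',g)+\beta$.
> 2. **Envelopes.** Set $\overline Q_h(z)=\max_{f\in\mathcal C_h}f(z)$ and $\underline Q_h(z)=\min_{f\in\mathcal C_h}f(z)$.
> 3. **Equilibria.** At each state, take $\hat\pi_{h,2}$ from the saddle point of $\overline Q_h$, and $\hat\pi_{h,1}$ from the saddle point of $\underline Q_h$.

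### 4.2 Pessimism without Backing Up Bonuses

The excess-loss test is standard (Antos et al., 2008; Xie et al., 2021). Pessimistic value iteration would next regress on values that include a bonus, and Assumption 3.1 says nothing about such backups. Algorithm 1 regresses only on values of class members and uses the envelopes only to choose actions. It needs no knowledge of $C$ or $\mu$. It enumerates the class, and we make no claim of computational efficiency.

## 5 Theoretical Analysis

We first prove the lower bound, then analyze Algorithm 1, and finally combine the two results.

### 5.1 Information-Theoretic Lower Bound

**Theorem 5.1.** Let $H\ge c_0$, $C\ge c_0$, $N\ge H^6$, $\alpha\le1/H$ and $\eta\ge c_0(\log H)/H$. For every $n\ge1$,
$$\mathfrak R_n\ \ge\ c\,\min\Big\{1,\ \frac{\eta^2\lambda H^6\,C\log N}{L^2\,n}\Big\}.$$

*Proof Sketch.* Completeness forces the class to contain backups that switch between candidate games from one step to the next. We first show that the coverage needed to hide a family of games is controlled by how much these backups differ.

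**Definition 5.2 (Core).** A *core* with parameter $B<H$ is a finite family of games $(M^\theta)_{\theta\in\Theta}$ that share $S$ states, the actions, $\rho$ and the references, and that coincide in the last $B$ steps. It has two states $\mathsf 0,\mathsf 1$ at which the references are deterministic. State $\mathsf 0$ is absorbing and pays nothing. Under the reference actions, $\mathsf 1$ is absorbing, and it pays $1$ in each of the last $B$ steps and nothing before. Define
$$\mathcal V_{H+1}=\{0\},\qquad \mathcal V_h=\{\operatorname{val}\mathcal T_h^\theta v:\theta\in\Theta,\ v\in\mathcal V_{h+1}\},$$
$$\Gamma_h(z)=\max_{\theta,\theta'\in\Theta,\ v\in\mathcal V_{h+1}}\big|\mathcal T_h^\theta v(z)-\mathcal T_h^{\theta'}v(z)\big|.$$
Let $\overline\Gamma^2$ be the supremum of $\mathbb E_\pi^\theta\,\Gamma_h(z_h)^2$ over $h$, $\theta$ and the unilateral pairs $\pi$ of $M^\theta$.

**Lemma 5.3 (Embedding).** Let $H\ge200$, let $K\ge H^4$ be an integer, and set $\nu^2=\min\{1,(\log K)/n\}$. Every core extends to instances $M^{\theta,j}$, $j\in[K]^H$, with a common class, references and behavior policy, such that:

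1. each policy pair has the same gap in $M^{\theta,j}$ as in $M^\theta$;
2. Assumptions 3.1 and 3.2 hold with class size $K|\Theta|\max_h|\mathcal V_h|$ and coefficient $2S+4\overline\Gamma^2/(B\nu)^2$;
3. for uniform $j$, the data law is within total variation $1/20$ of a law $\mathbb P_0$ that does not depend on $\theta$.

**Lemma 5.4 (A Hard Core).** Assume the conditions of Theorem 5.1, and let $\rho_0\in(0,1/2]$. There is a core whose positive reference probabilities are at least $\alpha$, with
$$S=9,\qquad B\ge H/6,\qquad |\Theta|\max_h|\mathcal V_h|\le H^2,\qquad \overline\Gamma^2=O\Big(\frac{\rho_0L^2}{\eta^2H^3}\Big).$$
There is also a prior on $\Theta$ under which every Markov pair has gap at least $c\min\{1,\rho_0\lambda H\}$ with probability at least $1/5$.

In this core, Player 1 can enter an inspection game that it almost never enters in equilibrium. Player 2 must then inspect once, at a time of its choice, by one of two methods. If Player 1 stops in that round, the wrong method costs an extra $\Theta(L/\eta)$. This is just enough for the equilibrium to avoid it. If Player 1 goes on, the wrong method leads to a *lock*, which is harmless only to someone who knows its key.

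The extra cost is spread over $\Theta(H)$ steps. A deviator meets it only by guessing the inspection time, which has probability $O(1/H)$. This explains the factor $L^2/(\eta^2H^3)$. A learner, however, picks the wrong method half the time. It then pays a KL toll of order $\eta^{-1}\log(1/\alpha)$ after each of $\Theta(H)$ failed attempts at the lock, which explains the factor $\lambda H$. The full proofs are in Appendix A.

### 5.2 Statistical Efficiency

**Theorem 5.5.** Under Assumptions 3.1 and 3.2, for every $\eta>0$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Gap}(\hat\pi)\le\frac{512\,(\eta H^5+4\eta^2\lambda H^6)\,C\log(HN^2/\delta)}{n}.$$

For $\eta\le H^{-2}$, this gives the rate $\eta H^5$ stated by Chen et al., now for arbitrary references.

*Proof Sketch.* At a state reached by a deviation of Player 1, deviations of Player 2 need not be covered. We therefore need a stability bound that involves only Player 1's deviations. One holds when the error is nonnegative.

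**Lemma 5.6 (One-Sided Stability).** Let $\overline G=G+X$ with $X\ge0$ entrywise. Let $(p,q)$ and $(\bar p,\bar q)$ be the saddle points of $G$ and $\overline G$, and put $\xi^2=\max_a\mathbb E_{b\sim q}X(a,b)^2$. Then
$$\operatorname{val}\overline G-\operatorname{val}G\le\xi,\qquad \max_uJ_G(u,\bar q)-\operatorname{val}G\le\eta\xi^2,\qquad \mathrm{KL}(q\|\bar q)\le4\eta^2\xi^2 .$$

Summing the second bound over steps gives the term $\eta H^5$. The third bound controls how often the learned policy leaves the covered region. Leaving costs at most $\lambda H$, which gives the quadratic term. The full proofs are in Appendix B.

### 5.3 Minimax Sample Complexity

**Corollary 5.7.** Under the conditions of Theorem 5.1, for $0<\varepsilon<c$, the least $n$ with $\mathfrak R_n\le\varepsilon$ lies between
$$\Omega\Big(\frac{\eta^2\lambda H^6C\log N}{L^2\,\varepsilon}\Big)\quad\text{and}\quad O\Big(\frac{\eta^2\lambda H^6C\log N}{\varepsilon}\Big).$$

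This follows from the two theorems, since $\eta\lambda H\ge1$ and $\log(10HN^2)=O(\log N)$.

If $\eta\ge\log(1/\alpha)$, then $\lambda\le2$ and the optimal coefficient is $\eta^2H^6$ up to logarithms. The term $\eta^3H^9$ can then be improved by a factor $\eta H^3$, while every algorithm misses $\eta H^5$ by a factor $\widetilde\Omega(\eta H)$. If the references are unrestricted, then $\lambda=1+H$. The optimal coefficient is then $\eta^2H^7$, the geometric mean of the two terms in the bound of Chen et al.

## 6 Discussion

**Why Games Differ from MDPs.** The quadratic term enters Theorem 5.5 only through the change of measure in Appendix B.3. That step is unnecessary if $H=1$ or if all policies are covered. The latter is what Assumption 3.2 means in an MDP. The quadratic term therefore needs both several steps and two players.

**Comparison with Density-Ratio Coverage.** In Theorem 5.1, the data cover unilateral play entirely through the function class, as Assumption 3.2 allows. The quadratic dependence does not rely on this feature. Let $d_h^\pi$ denote the law of $z_h$ under $\pi$.

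**Proposition 6.1.** Let $\eta\ge c_0$, $C\ge c_0$ and $n\ge1$. Consider instances with $H=4$, two actions per player, uniform references and $N=2$. Require Assumptions 3.1 and 3.2, and also $d_h^\pi\le C\mu_h$ for all $h$ and all unilateral $\pi$. The minimax gap over these instances is at least $c\min\{1,\eta^2C/(n\log^2\eta)\}$.

The proof, in Appendix C, places the construction of Liu, Snyder & Wei (2026) behind a deviation of Player 1. Its data come from a mixture of three Markov policies.

**Comparison with Slow Rates.** Both lower bounds are constant once $\eta^2/\log^2\eta\gtrsim n$. Hence no guarantee under these assumptions tends to zero uniformly in $\eta$. In particular, the $1/n$ rate does not cross over to a $1/\sqrt n$ rate as the regularization vanishes.

## 7 Conclusion

Under Nash completeness and unilateral concentrability, the minimax rate is $\widetilde\Theta(\eta^2\lambda H^6C\log N/n)$ in the parameter range of Theorem 5.1. The extra factor of $\eta$ arises because a small policy error lets the opponent steer play to states whose value is known but whose correct action is not. We leave open the factor $L^2$, a matching lower bound for $\eta<c_0(\log H)/H$, and the horizon exponent under density-ratio coverage.

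## References

- Antos, A., Szepesvári, C., and Munos, R. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
- Chen, C., Zhang, Y., Liu, X., Xie, Z., Liu, S. D., and Jiang, N. Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025, 2026.
- Cui, Q. and Du, S. S. When are offline two-player zero-sum Markov games solvable? *NeurIPS*, 2022.
- Dresher, M. A sampling inspection problem in arms control agreements. RAND memorandum, 1962.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Hao, Y., Jiang, G., and Qiu, S. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839, 2026.
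- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- Ji, K., Di, Q., Zhao, H., Zhao, Q., and Gu, Q. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- Liu, A. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.
- Liu, H., Snyder, B., and Wei, C.-Y. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
- Ye, C., Xiong, W., Zhang, Y., Dong, H., Jiang, N., and Zhang, T. Online iterative reinforcement learning from human feedback with general preference model. *NeurIPS*, 2024.
- Zhang, Y., Bai, Y., and Jiang, N. Offline learning in Markov games with general function approximation. *ICML*, 2023.
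- Zhang, Y., Chen, C., and Jiang, N. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.
- Zhao, Q., Ji, K., Zhao, H., Zhang, T., and Gu, Q. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.
- Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z., and Yang, Z. Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. *ICML*, 2022.

## A Proof of the Lower Bound (Theorem 5.1)

### A.1 Proof of Lemma 5.3 (Embedding)

**Step 1: Logging actions.** Give Player 2 a new action *log*. Give Player 1 a new action $\mathrm{jump}(s')$ for each state $s'$, and a new action $\mathrm{probe}(x)$ for each $x\in\{\pm1\}^{\Theta\times[K]}$. All new actions have reference probability zero, which proves claim 1.

Every pair containing a new action pays zero. At step $h$ of $M^{\theta,j}$, from any state:

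- a pair with exactly one new action moves to $\mathsf 0$;
- $(\mathrm{jump}(s'),\textit{log})$ moves to $s'$;
- $(\mathrm{probe}(x),\textit{log})$ moves to $\mathsf 1$ with probability $(1+\nu x_{\theta,j_h})/2$, and otherwise to $\mathsf 0$.

In the data, Player 2 always plays *log*. Player 1 plays a uniform jump or a uniform probe, each with probability $1/2$, independently at every step. There is no reward noise.

**Step 2: Completeness.** The backup at step $h$ depends only on $(\theta,j_h)$. Set
$$\mathcal Q_h=\{\mathcal T_h^{\theta,i}v:\theta\in\Theta,\ i\in[K],\ v\in\mathcal V_{h+1}\}.$$
New actions do not affect $\operatorname{val}$, so $\operatorname{val}$ maps $\mathcal Q_h$ into $\mathcal V_h$. Assumption 3.1 and the size bound follow.

**Step 3: Coverage.** Take $f=\mathcal T_h^{\theta,i}v$ and $f'=\mathcal T_h^{\theta',i'}v'$. Let $I$ be the indicator of $(\theta,i)\ne(\theta',i')$. At every triple $z$ of the core,
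$$|f(z)-f'(z)|\le\|v-v'\|_\infty+\Gamma_h(z)I .$$
If $h\le H-B$, every member of $\mathcal V_{h+1}$ equals $0$ at $\mathsf 0$ and $B$ at $\mathsf 1$. The jumps and the probes then give
$$\mathbb E_{\mu_h}(f-f')^2\ge\frac{\|v-v'\|_\infty^2}{2S}+\frac{B^2\nu^2}{4}I .$$
By Cauchy–Schwarz, $D_h^2(z)\le2S+4\Gamma_h(z)^2/(B\nu)^2$. If $h>H-B$, then $\Gamma_h=0$, and the jumps alone give the same bound.

A unilateral pair never plays two new actions. Where exactly one is played, all members of $\mathcal Q_h$ vanish, so $D_h^2=0$. Play then moves to $\mathsf 0$, where $\Gamma$ vanishes. New actions therefore cannot increase $\mathbb E_\pi\Gamma_h^2$, and claim 2 follows.

**Step 4: Indistinguishability.** We use the second-moment method for mixtures (Ingster & Suslina, 2003). Let $\mathbb P_0$ be the data law with $\nu=0$. Code a probe's outcome as $o=1$ for $\mathsf 1$ and $o=-1$ for $\mathsf 0$. For uniform $j$, the likelihood ratio is $\prod_hY_h$, where
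$$Y_h=\frac1K\sum_{i=1}^K\ \prod_{\text{probes }(x,o)\text{ at step }h}(1+\nu\,o\,x_{\theta,i}).$$
Under $\mathbb P_0$ the $Y_h$ are independent. Distinct coordinates of $x$ are orthogonal, so
$$\mathbb E_0Y_h^2=1+\frac{(1+\nu^2/2)^n-1}{K}\le1+K^{-1/2}\le1+H^{-2}.$$
The $\chi^2$ divergence is thus at most $e^{1/H}-1\le2/H$. The total variation is at most $\frac12\sqrt{2/H}\le1/20$. ∎

### A.2 Proof of Lemma 5.4 (A Hard Core)

Write $\Lambda=\log(1/\alpha)$. If $\Lambda>\eta H/c_0$, increase $\alpha$ to $e^{-\eta H/c_0}\le1/H$. This changes $\lambda$ by at most a constant factor. So we may assume $\log H\le\Lambda\le\eta H/c_0$, and then $\lambda=1+\Lambda/\eta$. Set
$$k=\lfloor H/10\rfloor,\quad B=2k+1,\quad A=8(k+1),\quad m=\lfloor k/4\rfloor-1,\quad \gamma=\frac{4L}{\eta B}.$$
Since $L=2\log(\eta H)+3\log H$, taking $c_0$ large ensures
$$H/6\le B\le H/3,\qquad A\le H,\qquad m\ge H/50,\qquad \eta B\ge64\max\{\Lambda,L\}. \tag{3}$$

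**Step 1: The games.** For $x\in[0,B]$, the *lottery* $\langle x\rangle$ moves to $\mathsf 1$ with probability $x/B$ and otherwise to $\mathsf 0$. At steps $h\le H-B$ it is worth $x$.

We use the following defaults. A player with no listed choice has a deterministic reference. Unlisted rewards are zero. A pair containing an action of reference probability zero pays zero and leads to $\mathsf 0$. So does every state at a step where it is not described.

Let $\Theta=(\{\pm\}\times[A])\cup\{\bot\}$. Besides $\mathsf 0$ and $\mathsf 1$, the game $(\sigma,\tau)$ has seven states.

- **Lock $\mathsf l$.** It stays in place at steps $h\le B$. At the $k+1$ *attempt steps* $B+1,B+3,\dots,2B$, Player 2 picks a key in $[A]$, with uniform reference. Key $\tau$ leads to $\mathsf 0$. Any other key leads to the toll, or to $\mathsf 1$ if $h=2B$.

- **Toll $\mathsf t$.** At the $k$ *toll steps* $B+2,B+4,\dots,2B-1$, Player 2 chooses *retry* or *quit*, with reference probabilities $\alpha$ and $1-\alpha$. Retrying leads to $\mathsf l$, and quitting leads to $\mathsf 1$.

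Let $\ell_h$ and $t_h$ be the equilibrium values of these two states. By symmetry of the keys, they do not depend on $(\sigma,\tau)$. Playing key $\tau$ and retrying show that
$$0\le\ell_h\le\Lambda/\eta,\qquad 0\le t_h\le2\Lambda/\eta\le B .$$
Put $\ell=\ell_{B+1}$.

- **Meters $\mathsf y_+$ and $\mathsf y_-$.** State $\mathsf y_b$ pays $\gamma\mathbf 1\{b\ne\sigma\}$ at each step $B+1,\dots,2B$. It stays in place until step $2B$, when it takes the lottery $\langle\ell\rangle$.

- **Checkpoint $\mathsf c$.** This is an inspection game in the spirit of Dresher (1962). At step $m+2-i$ there are $i$ rounds left, for $i=m,\dots,1$. Player 1 chooses *stop* or *go*, with uniform reference. Player 2 either inspects by method $+$ or $-$, each with reference probability $1/(i+1)$, or *passes*, with the remaining probability. The transitions are:

| | pass | $\sigma$ | $-\sigma$ |
|---|---|---|---|
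| stop | $\langle\ell\rangle$ | $\mathsf y_\sigma$ | $\mathsf y_{-\sigma}$ |
| go | $\mathsf c$ | $\langle\ell\rangle$ | $\mathsf l$ |

- **Entry $\mathsf e$.** At step 1, Player 1 chooses *in* or *out*, with uniform reference. *In* leads to $\mathsf c$, and *out* takes the lottery $\langle B/16\rangle$.

- **Dispatcher $\mathsf d$.** It waits until a step $h$ that is uniform among the first $k$ attempt steps, using step-dependent leaving probabilities. It then takes the lottery $\langle t_{h+1}\rangle$.

The initial law is $\rho(\mathsf e)=\rho_0$ and $\rho(\mathsf d)=1-\rho_0$.

The game $\bot$ is the game $(+,1)$ with two changes. The dispatcher moves to $\mathsf t$ instead of taking $\langle t_{h+1}\rangle$. Retrying takes $\langle\ell_{h+1}\rangle$ instead of moving to $\mathsf l$. This game punishes a learner who quits at the toll.

By (3), all rewards lie in $[0,1]$ and all positive reference probabilities are at least $\alpha$.

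**Step 2: The backups.** By backward induction, all members of $\mathcal V_h$ agree at $\mathsf 0,\mathsf 1,\mathsf l,\mathsf t,\mathsf d$. Indeed, changing $\tau$ only permutes keys that have equal reference probability. Each change in $\bot$ exchanges a state for a lottery of the same value.

At steps $h\le B+1$, all members of $\mathcal V_h$ equal $\ell$ at $\mathsf l$. The backup at $\mathsf c$ therefore does not depend on $\theta$. Consequently,
$$\Gamma_h\le B\text{ at }\mathsf l,\qquad \Gamma_h\le\gamma\text{ at }\mathsf y_\pm,\qquad \Gamma_h=0\text{ elsewhere}, \tag{4}$$
and $\Gamma_h\equiv0$ unless $B<h\le2B$.

A member of $\mathcal V_h$ is thus determined by how many of its backups in steps $B+1,\dots,2B$ used the sign $+$. Hence $|\Theta||\mathcal V_h|\le(2A+1)(B+1)\le H^2$.

**Step 3: The equilibrium.** Write the checkpoint's value with $i$ rounds left as $\ell+\eta^{-1}\log\phi_i$, and set $\phi_0=1$. After subtracting $\ell$ and multiplying by $\eta$, its stage matrix is
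$$\begin{pmatrix}0&0&4L\\ \log\phi_{i-1}&0&0\end{pmatrix},$$
where the first column is unavailable if $i=1$. By induction the entries are nonnegative, so $\phi_i\ge1$.

Player 2 can play its reference conditioned on avoiding $-\sigma$, at KL cost $\log\frac{i+1}{i}$. This gives
$$\phi_i\le\frac{i+1}{i}\cdot\frac{1+\phi_{i-1}}2 .$$
So $\phi_1\le2$, and $\phi_i\le3$ for all $i$. By the Gibbs form, Player 1 stops with probability at least $1/4$.

Player 2's Gibbs weights relative to the reference therefore lie in $[1/3,1]$ for passing, equal $1$ for $\sigma$, and are at most $e^{-L}$ for $-\sigma$. The normalizer lies in $[1/6,1]$. Thus its equilibrium strategy $q_i$ satisfies
$$\frac1{i+1}\le q_i(\sigma)\le\frac6{i+1},\qquad q_i(-\sigma)\le e^{-L}q_i(\sigma). \tag{5}$$

Finally, $V_2^*(\mathsf c)\le\ell+\eta^{-1}\log3\le2\Lambda/\eta\le B/32$. It follows that
$$V_1^*(\mathsf e)\le B/16,\qquad \pi_1^*(\textit{in}\mid\mathsf e)\le e^{-\eta B/32}\le e^{-L}. \tag{6}$$

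**Step 4: Unilateral deviations.** In every game of the family, the lock and the meters can be reached only through $\mathsf c$. If Player 2 deviates, then by (6) they are reached with probability at most $\rho_0e^{-L}$.

Suppose Player 1 deviates. Reaching the lock requires Player 2's first inspection to be $-\sigma$. By (5), this has probability at most $\rho_0e^{-L}$.

Reaching a meter requires Player 1's first stop to coincide with Player 2's first inspection. We may draw both players' checkpoint actions in advance, independently. By (5), the first inspection occurs with $i$ rounds left with probability at most
$$\frac{12}{i+1}\prod_{i'=i+1}^m\frac{i'}{i'+1}=\frac{12}{m+1}.$$
So a meter is reached with probability at most $12\rho_0/m$. Combining both cases with (4) gives
$$\overline\Gamma^2\le\rho_0\Big(\frac{12\gamma^2}{m}+B^2e^{-L}\Big)=O\Big(\frac{\rho_0L^2}{\eta^2H^3}\Big).$$

**Step 5: Every policy is exploitable.** Give $\bot$ prior mass $1/5$, and spread the rest uniformly. Fix a Markov pair $\pi$. Let $\kappa_h$ be the probability that $\pi_2$ quits at toll step $h$.

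*Case 1: $\sum_h\kappa_h>1/4$.* Consider the game $\bot$. Its equilibrium quits with probability $\kappa_h^*\le\alpha^{-1}e^{-\eta(B-\ell_{h+1})}\le e^{-\eta B/2}$. Apply the variational formula for KL to the function $(\eta B/4)\mathbf 1\{\text{quit}\}$. It gives
$$\mathrm{KL}\big(\pi_{h,2}(\mathsf t)\,\|\,\pi_{h,2}^*(\mathsf t)\big)\ge\kappa_h\eta B/4-e^{-\eta B/4}.$$
Play from $\mathsf d$ visits exactly one toll, at a uniform toll step, and makes no other decision. By (2),
$$V_1^{\dagger,\pi_2}(\mathsf d)-V_1^*(\mathsf d)\ge\frac{B}{16k}-\eta^{-1}e^{-\eta B/4}\ge\frac1{16},$$
where we used $\eta^{-1}\le H$ and (3). So the gap in $\bot$ is at least $1/32$.

*Case 2: $\sum_h\kappa_h\le1/4$.* Let Player 1 play *in* and then always *go*. Its total KL penalty is at most $(m+1)\eta^{-1}\log2\le k\Lambda/(16\eta)$.

Player 2 must inspect by the last round, and the law of its first inspection is the same in all games. So for some sign $\sigma$, play from $\mathsf e$ reaches the lock with probability at least $1/2$.

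Summed over all keys and attempt steps, $\pi_2$'s key probabilities total $k+1=A/8$. Hence at least half of the keys $\tau$ receive total probability at most $1/4$. These pairs $(\sigma,\tau)$ have prior mass at least $1/5$. Fix one of them.

By a union bound, with probability at least $1/4$, play from $\mathsf e$ reaches the lock, never finds the key and never quits. It then visits all $k$ tolls and collects $B$ in state $\mathsf 1$. At each toll, Player 2's KL divergence from the reference is at least $\frac34\Lambda-\log2\ge\Lambda/2$. All other rewards and all other KL terms of Player 2 are nonnegative. Therefore
$$V_1^{\dagger,\pi_2}(\mathsf e)\ge\frac14\Big(B+\frac{k\Lambda}{2\eta}\Big)-\frac{k\Lambda}{16\eta}=\frac B4+\frac{k\Lambda}{16\eta}.$$
By (6), the gap is at least $\rho_0k\lambda/16$. ∎

### A.3 Completing the Proof

Take $K=\lfloor N/H^2\rfloor$, so that $K\ge H^4$ and $\log K\ge\frac12\log N$. Apply Lemma 5.3 to the core of Lemma 5.4. The classes have size at most $N$, and the concentrability coefficient is at most
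$$18+O\Big(\frac{\rho_0L^2}{\eta^2H^5\nu^2}\Big).$$
This is at most $C$ if $\rho_0=\min\{1/2,\ c\,C\nu^2\eta^2H^5/L^2\}$ with $c$ small. Since $\eta^2H^5=e^L\ge L^2$, the value $\rho_0$ is bounded below by a constant when $\nu=1$. In all cases,
$$\rho_0\ge c\min\Big\{1,\frac{\eta^2H^5C\log N}{L^2n}\Big\}.$$

Let $\varepsilon=c\min\{1,\rho_0\lambda H\}$ be the gap from Lemma 5.4, and run any learner on data from $\mathbb P_0$. Averaging over the prior shows that, for some $\theta$, its output has gap at least $\varepsilon$ in $M^\theta$ with probability at least $1/5$. By Lemma 5.3, for some $j$ the same event has probability at least $1/5-1/20>0.1$ on data from $M^{\theta,j}$. Hence $\mathfrak R_n\ge\varepsilon$, which is the claimed bound. ∎

## B Proof of Statistical Efficiency (Theorem 5.5)

Let $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ be the squared Hellinger distance. It is subadditive over products and is at most the KL divergence in either direction. For $F\ge0$,
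$$\mathbb E_PF-\mathbb E_{P'}F\le2\,\mathsf H(P,P')\sqrt{\mathbb E_PF^2}, \tag{7}$$
$$\mathbb E_{P'}F\le2\,\mathbb E_PF+2\|F\|_\infty\mathsf H^2(P,P'). \tag{8}$$
The first follows from $P-P'\le2\sqrt P(\sqrt P-\sqrt{P'})$ and Cauchy–Schwarz. The second follows from $P'\le2P+2(\sqrt P-\sqrt{P'})^2$. Such changes of measure are standard (Foster et al., 2021).

### B.1 Proof of Lemma 5.6 (One-Sided Stability)

The first claim follows from
$$\operatorname{val}\overline G\le J_{\overline G}(\bar p,q)=J_G(\bar p,q)+\bar p^\top Xq\le\operatorname{val}G+\xi .$$

Fix $u$, and let $R=\mathrm{KL}(u\|\bar p)+\mathrm{KL}(q\|\bar q)$. Applying (2) to $\overline G$ gives $J_{\overline G}(u,\bar q)=J_{\overline G}(\bar p,q)-R/\eta$. Since $J_G(\bar p,q)\le\operatorname{val}G$,
$$J_G(u,\bar q)-\operatorname{val}G\ \le\ \bar p^\top Xq-u^\top X\bar q-R/\eta\ \le\ 2\xi\sqrt R-R/\eta .$$
The last step is (7) with $P=\bar p\otimes q$ and $P'=u\otimes\bar q$.

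The right side is at most $\eta\xi^2$, which proves the second claim. For $u=p$ the left side is nonnegative. This forces $R\le4\eta^2\xi^2$, which proves the third. ∎

### B.2 Error of the Envelopes

**Step 1: Concentration.** Fix $h$, $f\in\mathcal Q_h$ and $g\in\mathcal Q_{h+1}$. Put $f^\circ=\mathcal T_h\operatorname{val}g$ and $d=f-f^\circ$. Then
$$\mathcal L_h(f,g)-\mathcal L_h(f^\circ,g)=\sum_i\big(d(z_{i,h})^2-2\varepsilon_i\,d(z_{i,h})\big).$$
Given $z_{i,h}$, the regression noise $\varepsilon_i$ is centered and sub-Gaussian with variance proxy $1+H^2/4\le2H^2$. For $t=1/(8H^2)$, using $|d|\le H$,
$$\mathbb E\,e^{-t(d^2-2\varepsilon d)}\le\mathbb E\,e^{-td^2/2}\le\exp\big(-t\,\mathbb E_{\mu_h}d^2/4\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $h,f,g$,
$$\mathcal L_h(f,g)-\mathcal L_h(f^\circ,g)\ge\tfrac n4\,\mathbb E_{\mu_h}d^2-\beta .$$
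We work on this event.

By Assumption 3.1, $f^\circ\in\mathcal Q_h$, and the last display shows that it passes the test against $g$. By induction $Q_h^*\in\mathcal C_h$, so $\underline Q_h\le Q_h^*\le\overline Q_h$. Conversely, any $f$ that passes against $g$ has $\mathbb E_{\mu_h}d^2\le\epsilon^2:=64H^2\iota/n$. Hence $|f-f^\circ|\le\epsilon D_h$ pointwise.

**Step 2: Propagation.** Let $X_h=\overline Q_h-Q_h^*\ge0$ and
$$\xi_h(s)^2=\max_a\mathbb E_{b\sim\pi_{h,2}^*(s)}X_h(s,a,b)^2,\qquad \xi_{H+1}=0 .$$
Step 1, monotonicity of $\operatorname{val}$ and Lemma 5.6 give
$$X_h\le\epsilon D_h+P_h\big(\operatorname{val}\overline Q_{h+1}-V_{h+1}^*\big)\le\epsilon D_h+P_h\xi_{h+1}.$$

Put $e_h^2=\sup_{\pi_1}\mathbb E_{\pi_1,\pi_2^*}\xi_h(s_h)^2$. Player 1 can play the maximizing action at step $h$, so $e_h^2$ also equals $\sup_{\pi_1}\mathbb E_{\pi_1,\pi_2^*}X_h(z_h)^2$. Minkowski's inequality, Jensen's inequality and Assumption 3.2 yield $e_h\le\epsilon\sqrt C+e_{h+1}$. Thus
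$$e_h^2\le H^2C\epsilon^2. \tag{9}$$

### B.3 Final Bound via a Change of Measure

Let $u$ be the Markov best response to $\hat\pi_2$. Let $\hat{\mathbb P}$ and $\mathbb P$ be the trajectory laws of $(u,\hat\pi_2)$ and $(u,\pi_2^*)$, with expectations $\hat{\mathbb E}$ and $\mathbb E$. Put
$$W_h=V_h^{u,\hat\pi_2}-V_h^*,\qquad \Sigma=\eta\sum_{h=1}^H\xi_h(s_h)^2 .$$
The Gibbs form gives $\hat\pi_2/\pi_2^{\rm ref}\le\min\{e^{\eta H},1/\alpha\}$. So each KL term of Player 2 contributes at most $\lambda-1$ to the value, and $0\le W_h\le\lambda H$.

By the Bellman equation and Lemma 5.6,
$$W_h(s_h)\le\eta\,\xi_h(s_h)^2+\hat{\mathbb E}\big[W_{h+1}(s_{h+1})\mid s_h\big].$$
Let $T$ be the first $h$ with $\eta\sum_{t\le h}\xi_t(s_t)^2>\lambda H$, or $H+1$ if there is none. Optional stopping gives
$$\mathbb E_\rho W_1\le\hat{\mathbb E}\Big[\eta\sum_{t<T}\xi_t(s_t)^2+W_T(s_T)\Big]\le2\,\hat{\mathbb E}\min\{\Sigma,\lambda H\}.$$

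The chain rule for KL and Lemma 5.6 give $\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le4\eta\,\mathbb E\Sigma$. Applying (8) and then (9),
$$\mathbb E_\rho W_1\le4(1+4\eta\lambda H)\,\mathbb E\Sigma\le4(1+4\eta\lambda H)\,\eta H^3C\epsilon^2 .$$

For $\hat\pi_1$, exchange the players and negate the payoffs. The error becomes $Q_h^*-\underline Q_h\ge0$, and again $0\le V_h^*-V_h^{\hat\pi_1,\dagger}\le\lambda H$. The same bound follows. Adding the two bounds and substituting $\epsilon^2=64H^2\iota/n$ proves the theorem. ∎

## C Proof of Proposition 6.1

**Step 1: The games.** Put $\zeta=\eta^{-3}$, $\Delta=3\eta^{-1}\log\eta$ and $\omega=16/C$. A game is specified by signs $\sigma,\tau$ and a split of a large finite set $U$ of states into equal halves $U_{\rm good}$ and $U_{\rm bad}$. Play starts at $\mathsf e$ with probability $\rho_0\le1/2$, and otherwise at an absorbing state $\mathsf 0$. Player 2's actions are $b\in\{\pm\}$. Unmentioned rewards are zero, and unmentioned choices have no effect. The four steps are:

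1. At $\mathsf e$, Player 1 plays *in* and moves to $\mathsf c$, or plays *out*, earns $1/8$ and moves to $\mathsf d$.
2. State $\mathsf d$ moves to a uniform state of $U_{\rm good}$. So does $\mathsf c$ if $b=\sigma$. If $b=-\sigma$, then $\mathsf c$ pays $\Delta$ and moves to a uniform state of $U_{\rm bad}$.
3. In $U$, Player 1 *leaves* to $\mathsf 0$ or *proceeds*. Proceeding leads from $U_{\rm good}$ to $\mathsf l'$, and from $U_{\rm bad}$ to $\mathsf l$.
4. State $\mathsf l'$ pays $\mathbf 1\{b\ne+\}$, and $\mathsf l$ pays $\mathbf 1\{b\ne\tau\}$.

States $\mathsf l$ and $\mathsf l'$ have the same value, which is at most $\eta^{-1}\log2$. By symmetry, each $V_h^*$ is then the same in all games. Let $\mathcal Q_h$ collect the functions $Q_h^*$ of all games. These classes are Nash complete and have sizes $1,2,1,2$. For large $\eta$, the Gibbs form gives
$$\pi_1^*(\textit{in}\mid\mathsf e)\le2e^{-\eta/8}\le\zeta,\qquad \pi_2^*(-\sigma\mid\mathsf c)\le\zeta .$$

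**Step 2: Coverage.** In the data, Player 1 follows (*in*, *leave*) with probability $\omega$, (*in*, uniform in $U$) with probability $\omega\zeta$, and (*out*, uniform in $U$) otherwise. The last probability is at least $1/2$. All other choices are uniform.

A unilateral pair reaches $U_{\rm bad}$, and hence $\mathsf l$, with probability at most $\rho_0\zeta$. The data give each action pair there mass at least $\rho_0\omega\zeta/16$. Each of $\mathsf e,\mathsf c,\mathsf d,U_{\rm good},\mathsf l'$ is reached with probability at most $\rho_0$, and the data give each action pair there mass at least $\rho_0\omega/16$. All state laws are uniform within each half of $U$. At $\mathsf 0$, each action pair has data mass at least $1/8$. Hence $d_h^\pi\le C\mu_h$.

Moreover, $D_h^2$ equals $1/\mu_2(\mathsf c)$ at $\mathsf c$, equals $1/\mu_4(\mathsf l)$ at $\mathsf l$, and vanishes elsewhere. So Assumption 3.2 also holds.

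**Step 3: Indistinguishability.** Draw the split uniformly, and modify the data law in three stages.

- Replace the second behavior policy by the first. This costs at most $n\rho_0\omega\zeta$ in total variation, and the data no longer visit $\mathsf l$.
- Replace the observed states in $U$ by independent uniform labels. Given the rest of the data, and given that no label repeats, both laws are uniform over distinct labels. So this costs $O(n^2/|U|)$.
- With standard Gaussian reward noise, set the mean reward at $\mathsf c$ to zero. This costs at most $n\rho_0\omega\Delta^2$ in KL divergence.

The resulting law does not depend on $(\sigma,\tau)$. Take $\rho_0=\min\{1/2,\ c/(n\omega\Delta^2)\}$ and $|U|$ large. Since $\zeta\le\Delta^2$, Pinsker's inequality bounds the total cost by $1/20$ in total variation.

**Step 4: Exploitation.** For every $\pi_2$ there are signs $(\sigma,\tau)$ such that it plays $-\sigma$ at $\mathsf c$ and $-\tau$ at $\mathsf l$, each with probability at least $1/2$. For any split, entering and proceeding then earns Player 1 at least $1/4-2\eta^{-1}\log2$ from $\mathsf e$. On the other hand, $V_1^*(\mathsf e)\le1/8+2\eta^{-1}\log2$. The gap is therefore at least $\rho_0/16$.

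Averaging over the four sign pairs, as in Appendix A.3, shows that every learner has this gap on some instance with probability at least $1/4-1/20>0.1$. ∎
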